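\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1 (Informal).}\itshape}{\par\medskip}

\newcommand{\xhdr}[1]{\par\vspace{2mm}\noindent{\bf #1.}\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\textnormal{\textsc{InfoGap}}}
\newcommand{\Pay}{\textnormal{\textsc{Payoff}}}
\newcommand{\Reg}{\textnormal{\textsc{Reg}}}
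\newcommand{\CDL}{\mathrm{CDL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{How Many Samples Reveal the More Informative Predictor?\\ Minimax Rates for Deployment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider holds two calibrated predictors of an outcome with $k$ possible values, and serves decision-makers whose objectives it does not know. One predictor is at least as useful as the other in every decision task, but the provider does not know which. How many samples does it need so that its choice costs no decision-maker more than $\eps$? For $k=2$ it can estimate the informativeness gap of Feng, Qian and Tang, and $O(\eps^{-2})$ samples suffice. We show that the cost of estimating the gap grows exponentially with $k$, while the cost of choosing does not.

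Our first result is that choosing takes $\Theta(\eps^{-4}\ln^2k)$ samples when $k$ is large and $\eps$ is not exponentially small in $k$. A smoothed log loss attains this rate, and no way of recalibrating or merging the predictors improves on it. Our second result concerns a fixed $k\ge12$. There, every scoring rule chosen in advance still needs order $\eps^{-4}$ samples, but the optimal exponent of $1/\eps$ lies between $4-\frac{16}{k+2}$ and $4-\frac{16}{k+4}$. The improvement comes from learning the scoring rule from the data. Both results extend to predictors that are only approximately ordered, and the first extends, with matching bounds, to miscalibrated predictors.
\end{abstract}

\section{Introduction}

A probabilistic model is usually deployed once and then used for many purposes. The provider who chooses between two models sees a validation sample, but does not see the utilities of the people who will act on the predictions. It would like its choice to be nearly right for all of them.

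\citet{FQT} formalize this goal through the \emph{informativeness gap} $\Gap[\mu,\nu]$, the largest payoff advantage of predictor $\mu$ over predictor $\nu$ in any normalized decision task. For binary outcomes they show that threshold tasks attain the gap. It can therefore be estimated to accuracy $\eps$ from $O(\eps^{-2})$ samples, and the provider can choose by comparing the two directed gaps. Classifiers and language models, however, have thousands of outcomes, and then the tasks are too many to search through. The usual alternative is to compare a single score. The following example shows what that can cost.

\begin{example}
Split the $k$ outcomes into two equal halves, marked by $\phi_y\in\{\pm1\}$. Consider two calibrated predictors.
\begin{itemize}
\item Predictor $\mu$ always reports the uniform distribution.
\item Predictor $\nu$ reports $(1+\delta\phi)/k$ or $(1-\delta\phi)/k$, each with probability $1/2$.
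\end{itemize}
An agent who stakes $1/2$ on one of the halves earns $\delta/2$ from $\nu$ and nothing from $\mu$. The log losses of the two predictors differ by only about $\delta^2/2$.
\end{example}

An evaluator who knows the right task sees a signal of order $\delta$, whereas a generic score shows a signal of order $\delta^2$. Against noise of constant size, these take $\delta^{-2}$ and $\delta^{-4}$ samples to detect. In the example the right task is easy to spot. In general the split may change from one prediction to the next, in a way that the sample reveals only in part. This leads to our questions:
\begin{quote}\itshape
How many samples does it take to deploy the more informative of two predictors?\\
Can a provider do better than comparing a score, either by searching for the task that separates the predictors or by merging them?
\end{quote}

\subsection{Main Results}

The \emph{regret} of a deployed predictor is the larger of the informativeness gaps of the two candidates over it. Let $n^*(k,\eps)$ be the number of samples needed to select with expected regret at most $\eps$, when the candidates are calibrated and Blackwell-ordered in an unknown direction. Two upper bounds follow from standard arguments. Estimating the gap gives $O_k(\eps^{-(k-1)/2})$ for $k\ge6$, and Pinsker's inequality gives $O(\eps^{-4}\ln^2k)$. We know of no earlier lower bound beyond $\Omega(\eps^{-2})$.

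We also allow the candidates to be only \emph{$s$-comparable}, meaning that one of the two directed gaps is at most $s$. \citet{FQT} introduce this condition and find that it holds with small $s$ for most pairs of forecasters in their experiments.

\xhdr{Many outcomes}
Our first result gives the minimax regret up to absolute constants, for all sample sizes below exponential.

\begin{informal}{Theorem~\ref{thm:many}}
Suppose that $n\le e^{c_0k}$, and that the candidates are $s$-comparable with calibration decision loss at most $\beta$. The minimax regret has order
\[
\min\Big\{1,\ \beta+\sqrt{(n^{-1/2}+s)\ln k}\Big\},
\]
whether the provider must select a candidate or may deploy any function of both. In particular, $n^*(k,\eps)=\Theta(\eps^{-4}\ln^2k)$ in this range.
\end{informal}

The main content is the lower bound. The posterior given both predictions has regret zero, so merging might be expected to help. We build instances in which a merged prediction must closely imitate a candidate to inherit its value, while imitating both candidates misleads another agent. As a consequence, learning a predictor that approximately dominates two given calibrated predictors takes $e^{\Omega(k)}$ samples, and so does estimating their gap.

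\xhdr{A fixed number of outcomes}
When $k$ is fixed and $\eps\to0$, every scoring rule chosen in advance still needs $\Omega(\eps^{-4})$ samples (Proposition~\ref{prop:score}), and estimating the gap needs $\eps^{-(k-2)/2+o(1)}$. Our second result beats both.

\begin{informal}{Theorem~\ref{thm:fixed}}
For every fixed $k\ge12$,
\[
(1/\eps)^{4-\frac{16}{k+2}-o(1)}\ \le\ n^*(k,\eps)\ \le\ (1/\eps)^{4-\frac{16}{k+4}+o(1)} .
\]
\end{informal}

The optimal exponent is thus $4-16/k+O(k^{-2})$. For $k=100$ it lies between $3.843$ and $3.847$. Our procedure does not find the separating task. It learns one scoring rule whose curvature is large wherever some task could be sensitive on a non-negligible share of the predictions. The lower bound hides the predictions on a random surface.

We do not close the gap between the two exponents, and we do not settle $k\le11$. The procedure behind Theorem~\ref{thm:fixed} takes exponential time.

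\subsection{Related Work}

\xhdr{Comparing predictors}
For calibrated predictors, the informativeness gap is a fixed-prior version of the deficiency of \citet{LeCam}, and it vanishes exactly under the order of \citet{Blackwell}. The reduction of binary comparisons to threshold tasks also underlies the Murphy diagrams of \citet{EGJK}. The calibrated duality of \citet{FQT} has a counterpart in every dimension, due to \citet{GRST}, which we use. The estimation bound quoted above follows by chaining from the entropy estimate of \citet{Bronshtein}. \citet{KKRW} test whether a convex order holds, whereas we ask for its direction.

\xhdr{Multiclass calibration and omniprediction}
\citet{GHR} prove exponential lower bounds for auditing multiclass calibration by placing predictions on a random subset of a large packing. Our codebooks follow this idea. \citet{HTY} and \citet{ROK} study multiclass omniprediction. The latter show, using hidden signs, that it is impossible for all proper losses when $k\ge3$, even with two hypotheses. Our argument against merging also uses hidden signs. It applies when both candidates are calibrated and one of them is already a perfect solution, and it gives the tight rate.

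\xhdr{The role of log loss}
Log loss has been singled out by axioms \citep{JCVW,Whitmeyer} and by the fact that it controls other losses \citep{Vovk,PW}. \citet{LHJ} show that minimizing it in misspecified binary regression can lose a square root in $L_1$ error. Our comparison is with all sample-based procedures. The factor $\sqrt{\ln k}$ has the same origin as in the bound of \citet{Neyman} on the variation of a martingale of probabilities, and Lemma~\ref{lem:seeds} uses martingales of that kind.

\xhdr{Techniques}
Our learned scoring rule combines the log-determinant criterion of \citet{KW} with the exponential mechanism of \citet{MT}, in the spirit of private set cover \citep{GLMRT}. It generalizes because it is differentially private, a principle due to \citet{DFHPRR}. Lemma~\ref{lem:menu} is a relative of the cap coverings of \citet{BL}. Lemma~\ref{lem:local} is a moment-matching argument \citep{LNS} built from the generalized jackknife \citep{SGO}. The smoothing in Lemma~\ref{lem:smooth} is the value function of rational inattention \citep{MM}.

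\section{Preliminaries}

Let $\Delta_k$ be the set of distributions on $[k]$, and let $u$ be the uniform one. For a vector $v$, write $\spn(v)=\max_yv_y-\min_yv_y$, so that $|\ip{v}{p-q}|\le\spn(v)\TV(p,q)$. Products and functions of vectors are taken coordinatewise. The squared Hellinger distance $\Hel(F,G)=1-\int\sqrt{dF\,dG}$ is subadditive over products and satisfies $\Hel\le\TV\le\sqrt{2\Hel}$.

\subsection{Predictors and Decision Tasks}

A \emph{predictor} $\mu$ is a random prediction $P_\mu\in\Delta_k$, defined jointly with the outcome $Y\in[k]$. Let $\kappa_\mu$ be the conditional law of $Y$ given $P_\mu$. The predictor is \emph{calibrated} if $\kappa_\mu=P_\mu$ almost surely.

An agent trusts the prediction $p$ and best responds to it. Let $S(p)\in\R^k$ be the utility vector of the chosen action. A \emph{task} is therefore a proper scoring rule: a measurable map $S:\Delta_k\to\R^k$ with $\ip{S(p)}{p}\ge\ip{S(q)}{p}$ for all $p,q$. It is \emph{normalized} if $\spn(S(p))\le1$ for all $p$. In that case its \emph{value function} $U(p)=\ip{S(p)}{p}$ is convex and $1$-Lipschitz in $\TV$. We write $\Pay_S[\mu]=\E[S(P_\mu)_Y]$, which equals $\E[U(P_\mu)]$ when $\mu$ is calibrated.

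\begin{definition}[Adapted from \citealp{FQT,HW}]
The \emph{informativeness gap} and the \emph{calibration decision loss} are
\[
\Gap[\mu,\nu]=\sup_S\big(\Pay_S[\mu]-\Pay_S[\nu]\big),\qquad
\CDL[\mu]=\sup_S\big(\E[U(\kappa_\mu)]-\Pay_S[\mu]\big),
\]
where $S$ ranges over normalized tasks. Two predictors are \emph{$s$-comparable} if at least one of $\Gap[\mu,\nu]$ and $\Gap[\nu,\mu]$ is at most $s$.
\end{definition}

Every gap lies in $[0,2]$. Since $\ip{S(\kappa)-S(p)}{\kappa}\le\ip{S(\kappa)-S(p)}{\kappa-p}$, we also have
\begin{equation}\label{eq:cdl}
\CDL[\mu]\le2\,\E[\TV(P_\mu,\kappa_\mu)].
\end{equation}

\subsection{Deployment Rules and Regret}

The provider sees $n$ independent draws of the two predictions and their common outcome. An \emph{aggregation rule} uses them to choose a possibly randomized map $h:\Delta_k\times\Delta_k\to\Delta_k$. Applied to a fresh pair of predictions, $h$ is itself a predictor, with regret
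\[
\Reg[h]=\max\{\Gap[\mu,h],\ \Gap[\nu,h]\}.
\]
A \emph{selection rule} is an aggregation rule that always chooses one of the two candidates.

\begin{definition}[Minimax regret]
Let $R_k(n,s,\beta)$ be the infimum over selection rules of the supremum of $\E[\Reg[h]]$ over all $s$-comparable pairs whose members have $\CDL\le\beta$. Define $R^{\rm agg}_k(n,s,\beta)$ in the same way with aggregation rules. Let $n^*(k,\eps)$ be the least $n$ with $R_k(n,0,0)\le\eps$.
\end{definition}

In proofs we name the candidates so that $\Gap[\mu,\nu]\le s$. The rule receives them in an unknown order.

\section{Deployment with Many Outcomes}\label{sec:many}

In this section we determine the minimax regret for subexponential sample sizes. All implied constants here are absolute.

\begin{theorem}\label{thm:many}
There are constants $k_0,c_0>0$ such that for all $k\ge k_0$, $1\le n\le e^{c_0k}$ and $s,\beta\in[0,1]$,
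\[
R_k(n,s,\beta)\ \asymp\ R^{\rm agg}_k(n,s,\beta)\ \asymp\ \min\Big\{1,\ \beta+\sqrt{(n^{-1/2}+s)\ln k}\Big\}.
\]
The rate is attained by selecting the candidate with the larger sample average of the score
\[
L(p)_y=\ln\Big(p_y+\frac1k\Big)+\frac1k\sum_{z\in[k]}\ln\Big(p_z+\frac1k\Big).
\]
\end{theorem}

\begin{corollary}
There is a constant $\eps_0>0$ such that the following hold for all large $k$.
\begin{enumerate}
\item[(i)] $n^*(k,\eps)=\Theta(\eps^{-4}\ln^2k)$ for $e^{-c_0k/5}\le\eps\le\eps_0$.
\item[(ii)] Merging two calibrated predictors with expected regret $\eps_0$ takes more than $e^{c_0k}$ samples.
\item[(iii)] So does estimating their informativeness gap with expected error $\eps_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i) take $s=\beta=0$. For (ii) and (iii) take $\beta=0$ and $s=1/\ln k$, so that the minimax regret is $\Omega(1)$. An estimator as in (iii) would give a selection rule with expected regret at most $s+2\eps_0$.
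\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:many}}

We show that every task, after a small modification, is one summand of a multiple of $L$, and that the other summand is again a task.

\begin{lemma}\label{lem:smooth}
For every normalized task $S$ with value function $U$ and every $\lambda>0$, there is a normalized task $S_\lambda$ such that $\lambda L-S_\lambda$ is a task and the value function of $S_\lambda$ satisfies $U\le U_\lambda\le U+\frac1{4\lambda}$.
\end{lemma}
\begin{proof}
Write $\hat p=p+u$ and $Tv=v+\ip{v}{u}\one$. The map $T$ is invertible, preserves span, and satisfies $\ip{Tv}{p}=\ip{v}{\hat p}$. Note that $L(p)=T\ln\hat p$.

Let $\mathcal V$ be the closure of $\{T^{-1}S(p):p\in\Delta_k\}$. It is compact, and $U(p)=\max_{v\in\mathcal V}\ip{v}{\hat p}$. Let $\mathcal K$ be the convex hull of $\{e^{v/\lambda}:v\in\mathcal V\}$. Let $w(p)$ be the unique maximizer of $\ip{\ln w}{\hat p}$ over $\mathcal K$, and set $S_\lambda(p)=\lambda T\ln w(p)$. This is a task by construction. It is normalized because $w_y\le e^{1/\lambda}w_z$ for all $w\in\mathcal K$. Clearly $U_\lambda\ge U$. Jensen's inequality and Hoeffding's lemma give
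\[
U_\lambda(p)\le2\lambda\ln\ip{w(p)}{\hat p/2}\le\max_{v\in\mathcal V}2\lambda\ln\ip{e^{v/\lambda}}{\hat p/2}\le U(p)+\frac1{4\lambda}.
\]
Finally let $S'=\lambda L-S_\lambda$. First-order optimality of $w(p)$ gives $\sum_y\hat p_yw_y(q)/w_y(p)\le2$. Hence
\[
\ip{S'(p)-S'(q)}{q}=\lambda\sum_y\hat q_y\ln\frac{\hat p_yw_y(q)}{\hat q_yw_y(p)}\le2\lambda\ln\Big(\frac12\sum_y\frac{\hat p_yw_y(q)}{w_y(p)}\Big)\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\Lambda=\ln(k+1)$, which bounds the span of $L$, and let $\Delta=\Pay_L[\nu]-\Pay_L[\mu]$. For every normalized $S$ and every $\lambda>0$,
\begin{align*}
\Pay_S[\nu]&\le\E[U_\lambda(\kappa_\nu)]\le\Pay_{S_\lambda}[\nu]+\beta,\\
\Pay_{S_\lambda}[\nu]&\le\Pay_{S_\lambda}[\mu]+\lambda\Delta+(\lambda\Lambda+1)s,\\
\Pay_{S_\lambda}[\mu]&\le\E[U_\lambda(\kappa_\mu)]\le\Pay_S[\mu]+\beta+\tfrac1{4\lambda}.
\end{align*}
The middle line applies $\Gap[\mu,\nu]\le s$ to the task $\lambda L-S_\lambda$, whose span is at most $\lambda\Lambda+1$.

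Let $W$ be the error of the sample estimate of $\Delta$. All values of $L$ lie in an interval of length $2\Lambda$, so $\E|W|\le2\Lambda/\sqrt n$. If the rule selects $\nu$, its regret is at most $s$. If it selects $\mu$, then $\Delta\le|W|$, and optimizing $\lambda$ gives $\Gap[\nu,\mu]\le s+2\beta+\sqrt{|W|+\Lambda s}$. So the expected regret is at most $s+2\beta+\sqrt{\Lambda(s+2n^{-1/2})}$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:many}}

The proof has two steps.
\begin{itemize}
\item In step 1 (Lemma~\ref{lem:seeds}), we find \emph{seeds}: random refinements of a prediction that are valuable to an agent but barely change the law of the prediction.
\item In step 2 (Lemma~\ref{lem:hide}), we attach random labels to many independent seeds. A task can be tailored to every label, while the sample contains each label at most once.
\end{itemize}
Let $m=\lfloor\sqrt k/2\rfloor$, identify $[m]$ with $\Z_m$, and let $\sigma$ denote an independent uniform sign.

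\begin{definition}[Seed]
A \emph{seed} is a finitely supported random tuple $(\phi,p,q^+,q^-,\kappa^+,\kappa^-)$, with $\phi\in[-1,1]^m$ and the other entries in $\Delta_m$, such that $\ip{\phi}{p}=0$ and $\operatorname{sign}\ip{\phi}{q^\pm}=\operatorname{sign}\ip{\phi}{\kappa^\pm}$. Its \emph{cost} is the supremum of $\ip{S(p)}{p}-\E_\sigma\ip{S(q^\sigma)}{\kappa^\sigma}$ over normalized tasks $S$ on $[m]$. The seed has \emph{value} $g\in[0,1]$ if
\begin{enumerate}
\item[(S1)] its expected cost is at most $s/100$;
\item[(S2)] $\TV(q^\pm,\kappa^\pm)\le\beta/2$;
\item[(S3)] the law of $(p,z)$ with $z\sim p$ and the law of $(q^\sigma,z)$ with $z\sim\kappa^\sigma$ satisfy $\Hel\le1/(400n)$;
\item[(S4)] $\Pr[\,|\ip{\phi}{\kappa^\sigma}|\ge g\,]\ge0.8$.
\end{enumerate}
\end{definition}

Here $p$ is the coarse prediction, $q^\sigma$ is the refined one, $\kappa^\sigma$ is the truth behind $q^\sigma$, and $\phi$ is a bet.

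\begin{lemma}\label{lem:seeds}
For large $k$ there are seeds of values $\Omega(\min\{1,n^{-1/4}\sqrt{\ln k}\})$, $\Omega(\min\{1,\sqrt{s\ln k}\})$ and $\beta/4$.
\end{lemma}
\begin{proof}
For each $p\in\Delta_m$, fix $\phi(p)\in[-1,1]^m$ with $\ip{\phi(p)}{p}=0$ and at most one entry different from $\pm1$. (Take $+1$ on a prefix, then one fractional entry, then $-1$.) For $\delta\le1$ let $p^\pm=p\,(1\pm\delta\phi(p))$. Then
\begin{equation}\label{eq:step}
\E_\sigma[p^\sigma]=p,\qquad|\ip{\phi(p)}{p^\pm}|\ge\delta(1-\|p\|_\infty).
\end{equation}

\emph{First seed.} Let $T=\lceil50\sqrt n\rceil$ and $\delta^2=\min\{1,\ln m/(2T)\}$. Start from the uniform $p_0$ and let $p_{t+1}=p_t^{\sigma_t}$ with independent signs. Draw $t\in\{0,\dots,T-1\}$ with probability $\frac2T\sin^2\frac{\pi t}T$. Put $p=p_t$, $\phi=\phi(p)$ and $q^\pm=\kappa^\pm=p^\pm$.

The cost is zero by convexity of value functions, and (S2) is trivial. The prediction $q^\sigma$ has the law of $p_{t+1}$. The laws of $t$ and $t+1$ have $\Hel=1-\cos\frac\pi T\le1/(400n)$, which gives (S3). Finally $\E\|p_t\|_2^2\le(1+\delta^2)^T/m\le m^{-1/2}$, so $\Pr[\|p\|_\infty>1/2]\le4m^{-1/2}\le0.2$. By \eqref{eq:step} the seed has value $\delta/2$.

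\emph{Second seed.} Let $T=400n$ and $\delta=\min\{\frac1{40},\frac1{10}\sqrt{s\ln(m/4)}\}$. We now cap the coordinates after each step and spread the excess uniformly:
\[
\rho^\pm=\sum_z\max\{p^\pm_z-\tfrac14,0\},\qquad q^\pm=\kappa^\pm=\min\{p^\pm,\tfrac14\}+\frac{\rho^\pm}m\one .
\]
Run the chain $p\mapsto q^\sigma$ from the uniform $p_0$. Put $p=p_t$ for a uniform $t\in\{0,\dots,T-1\}$, and $\phi=\phi(p)$. All coordinates stay in $(0,1/2]$. Condition (S2) is trivial, and (S3) holds because the laws of $t$ and $t+1$ are within $1/T$ in $\TV$.

Let $\Phi(p)=\ip{p}{\ln p}$. Then $\E_\sigma\Phi(p^\sigma)-\Phi(p)=\E_\sigma\mathrm{KL}(p^\sigma\|p)\le\delta^2$. By convexity,
\[
\Phi(p^\sigma)-\Phi(q^\sigma)\ge\ip{\ln q^\sigma}{p^\sigma-q^\sigma}\ge\rho^\sigma\ln\tfrac14-\frac{\rho^\sigma}m\sum_z\ln q^\sigma_z\ge\rho^\sigma\ln\frac m4 .
\]
Since $p_0$ minimizes $\Phi$, summing over the $T$ steps gives $\E[\rho^\sigma]\le\delta^2/\ln(m/4)\le s/100$. The cost is at most $\E_\sigma\TV(p^\sigma,q^\sigma)\le\E_\sigma\rho^\sigma$, which gives (S1). Moreover $|\ip{\phi}{\kappa^\sigma}|\ge\delta/2-2\rho^\sigma$ and $\Pr[\rho^\sigma>\delta/8]\le8\delta\le0.2$. So the seed has value $\delta/4$.

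\emph{Third seed.} Use two outcomes only, and identify a distribution with the probability of the first. Let $T=800n$ and $\theta=\beta/(4T)$. Put $p=\frac12+j\theta$ for a uniform $j\in[T]$, and let $q^\pm=p\pm\theta$, $\kappa^\pm=p\pm\beta/4$ and $\phi_z=\one\{z=1\}-p$. Then (S2) holds, and (S4) holds with $g=\beta/4$.

For any task, the linear function $\ip{S(q^\sigma)-S(p)}{\cdot}$ is nonpositive at $p$ and nonnegative at $q^\sigma$. So it is nonnegative at $\kappa^\sigma$, which lies farther along the same ray. Averaging over $\sigma$ shows that the cost is zero. For $\beta>0$ and $2\le j\le T-1$, both laws in (S3) give probability $1/T$ to the prediction $x=\frac12+j\theta$, and under both the first outcome then has probability $x$. Hence $\Hel\le\TV\le2/T$. For $\beta=0$ the laws coincide.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $k\ge k_0$ and $n\le e^{c_0k}$. If a seed of value $g$ exists, then $R_k^{\rm agg}(n,s,\beta)\ge g/500$.
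\end{lemma}
\begin{proof}
Let $b=\lfloor k/1024\rfloor$ and $M=100(n+1)^2$. We use the outcome set
\[
\big(([b]\times\Z_{16}^2)\ \sqcup\ \Z_m^2\big)\times\{\pm1\},
\]
which has at most $k$ elements. The remaining outcomes never occur. We write \emph{label outcomes} as $(x,v_1,v_2,\omega)$ and \emph{seed outcomes} as $(z_1,z_2,\omega)$.

\xhdr{The codebook}
Draw the following independently.
\begin{itemize}
\item For each \emph{side} $a\in\{1,2\}$ and each $i\in[M]$, a copy of the seed.
\item For each $a$, $i$, $t\in\Z_m$ and $\tau\in\{\pm1\}$, a uniform function $\ell_{a,i,t,\tau}:[b]\to\Z_{16}$.
\item For each $i,i'\in[M]$, a uniform sign $\chi_{i,i'}$.
\end{itemize}
A \emph{codeword} on side $a$ is a tuple $\alpha=(a,i,t,\tau,v)$ with $v\in\Z_{16}$. Its label is $\ell_\alpha=\ell_{a,i,t,\tau}+v$. Its seed $(\phi_\alpha,p_\alpha,q_\alpha^\pm,\kappa^\pm_\alpha)$ is copy $(a,i)$, shifted cyclically by $t$. Let $A_\alpha$ be the set of label outcomes with $v_a=\ell_\alpha(x)$. For codewords $\alpha,\alpha'$ on sides $1,2$, let $\chi(\alpha,\alpha')=\chi_{i,i'}\tau\tau'$.

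Call the codebook \emph{valid} if the average cost of its seeds is at most $s$, and the labels of any two distinct codewords on the same side agree on at most $b/8$ points. Labels that differ only in $v$ never agree, and all other pairs are independent. By Markov's and Hoeffding's inequalities, the codebook is invalid with probability at most $0.01+(32Mm)^2e^{-b/128}$. This is at most $0.02$ for suitable $k_0,c_0$.

\xhdr{The instance}
Given the codebook, one draw is generated as follows. Pick uniform codewords $\alpha_1,\alpha_2$ on sides $1,2$, a uniform side $J$, and a uniform sign $\sigma$. Write $J'=3-J$.
\begin{itemize}
\item With probability $0.9$, the outcome is $(x,\ell_{\alpha_1}(x),\ell_{\alpha_2}(x),\omega)$ for a uniform $x$.
\item Otherwise it is $(z_1,z_2,\omega)$, with independent $z_J\sim\kappa^\sigma_{\alpha_J}$ and $z_{J'}\sim p_{\alpha_{J'}}$.
\end{itemize}
In both cases $\omega=\chi(\alpha_1,\alpha_2)$.

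For $\alpha$ on side $a$ and $p\in\Delta_m$, let $E_\alpha p\in\Delta_k$ be the following law. With probability $0.9$ it is uniform on $A_\alpha$. Otherwise it is a seed outcome with $z_a\sim p$ and the other two coordinates independent and uniform. The predictions are
\[
P_\mu=E_{\alpha_{J'}}p_{\alpha_{J'}},\qquad P_\nu=E_{\alpha_J}q^\sigma_{\alpha_J}.
\]

Averaging over the entries $v$, $t$ and $\tau$ of one codeword makes its side's coordinate and $\omega$ uniform, and independent of each other and of the rest of the outcome. So the law of $Y$ given $\alpha_{J'}$ is $P_\mu$, and the law of $Y$ given $(\alpha_J,\sigma)$ is $E_{\alpha_J}\kappa^\sigma_{\alpha_J}$. Hence $\mu$ is calibrated, and $\CDL[\nu]\le\beta$ by (S2), \eqref{eq:cdl} and convexity of $\TV$.

Each $E_\alpha$ is a stochastic matrix, so a normalized task $S$ pulls back to the normalized task $p\mapsto E_\alpha^\top S(E_\alpha p)$. Both $\alpha_J$ and $\alpha_{J'}$ are uniform over all codewords. Therefore $\Gap[\mu,\nu]$ is at most the average cost, and every valid codebook gives an admissible instance.

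\xhdr{The order cannot be detected}
Draw a codebook and present the candidates in a uniformly random order. Take $n$ training draws and one test draw. Call the draws \emph{fresh} if no index $i$ repeats on either side. This fails with probability at most $0.01$.

Given freshness and the order, and averaging over the codebook, the $n+1$ draws are independent. Each can be simulated from one sample of each law in (S3), by adding random opposite sides, random shifts, uniform labels and a uniform $\omega$. This simulation treats the two candidates alike. So the two orders are within $\sqrt{4(n+1)/(400n)}<0.15$ in $\TV$. Consequently, no procedure identifies $\nu$ from the $n+1$ draws with probability above $0.6$.

Fix an aggregation rule, and let $H$ be its prediction on the test draw. From now on $\alpha_1,\alpha_2,J,\sigma$ refer to that draw. Say that $H$ \emph{imitates} $\alpha$ if $H(A_\alpha)\ge0.8$. The sets $A_{\alpha_J}$ and $A_{\alpha_{J'}}$ can be read off the two predictions. So with probability at least $0.4$, it is not the case that $H$ imitates $\alpha_J$ but not $\alpha_{J'}$. Define
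\begin{align*}
\mathcal E_1&=\{\text{valid codebook},\ |\ip{\phi_{\alpha_J}}{\kappa^\sigma_{\alpha_J}}|\ge g,\ H\text{ does not imitate }\alpha_J\},\\
\mathcal E_2&=\{\text{valid codebook},\ \text{fresh draws},\ H\text{ imitates both }\alpha_1\text{ and }\alpha_2\}.
\end{align*}
Then $\Pr[\mathcal E_1]+\Pr[\mathcal E_2]\ge0.4-0.02-0.01-0.2\ge0.16$.

We give one normalized task for each event. Both tasks depend only on the codebook, which we take to be valid, and both allow the agent to abstain for utility $0$. The \emph{true value} of an action is its expected utility given the codebook and $(\alpha_1,\alpha_2,J,\sigma)$.

\xhdr{Failing to imitate is costly}
For each codeword $\alpha$, on side $a$, offer two actions with utilities
\[
\tfrac12(\one_{A_\alpha}-0.9)\ \pm\ \tfrac14\,\phi_\alpha(z_a)\,\one\{\text{seed outcome}\}.
\]
Their true values are $\pm\frac1{40}\ip{\phi_\alpha}{\kappa_\alpha^\sigma}$ if $\alpha=\alpha_J$, and $0$ if $\alpha=\alpha_{J'}$. For other $\alpha$ they are negative, because $A_\alpha$ has probability at most $1/8$. Likewise $P_\nu(A_\alpha)\le1/8$ for all $\alpha\ne\alpha_J$. So an agent who follows $\nu$ obtains the largest true value, $\frac1{40}|\ip{\phi_{\alpha_J}}{\kappa^\sigma_{\alpha_J}}|$.

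An agent who follows $H$ takes an action of $\alpha$ only if $\frac12(H(A_\alpha)-0.9)+\frac14(1-H(A_\alpha))\ge0$, that is, only if $H$ imitates $\alpha$. Hence
\[
\E[\Reg[h]\,\one\{\text{valid}\}]\ge\tfrac g{40}\Pr[\mathcal E_1].
\]

\xhdr{Imitating both is costly}
For each pair $\alpha,\alpha'$ on sides $1,2$, offer an action with utility
\[
\one\{Y\in A_\alpha\cap A_{\alpha'},\ \omega=-\chi(\alpha,\alpha')\}-\tfrac14 .
\]
Its true value is $-1/4$ for the pair $(\alpha_1,\alpha_2)$, and at most $-1/8$ for every other pair. Under $P_\nu$ each set $A_\alpha\cap A_{\alpha'}$ has probability at most $1/16$, so an agent who follows $\nu$ abstains.

On $\mathcal E_2$ we have $H(A_{\alpha_1}\cap A_{\alpha_2})\ge0.6$, so some value $\omega_0$ of the last coordinate carries at least $0.3$ of this mass. Neither validity nor the test predictions depend on $\chi$, and fresh training draws do not involve the sign $\chi_{i,i'}$ of the test pair. So given $\mathcal E_2$, we have $\chi(\alpha_1,\alpha_2)=-\omega_0$ with probability $1/2$. In that case an agent who follows $H$ does not abstain. Hence
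\[
\E[\Reg[h]\,\one\{\text{valid}\}]\ge\tfrac1{16}\Pr[\mathcal E_2].
\]

One of the two events has probability at least $0.08$. So for some valid codebook and some order, the expected regret is at least $g/500$.
\end{proof}

Since $R_k^{\rm agg}\le R_k$, Lemmas~\ref{lem:seeds} and~\ref{lem:hide} complete the proof of Theorem~\ref{thm:many}.

\section{Deployment with a Fixed Number of Outcomes}\label{sec:fixed}

In this section $k$ is fixed, $n$ is large, and the candidates are calibrated. Implied constants may depend on $k$. We first record that no score chosen in advance improves on $n^{-1/4}$. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:score}
Let $S$ be any task, possibly depending on $n$. The rule that selects the candidate with the larger sample average of $S$, breaking ties by position, has expected regret $\Omega(n^{-1/4})$ on some calibrated $0$-comparable pair.
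\end{proposition}

\begin{theorem}\label{thm:fixed}
Fix $k\ge12$. Let $0\le s\le n^{-6/k}$ and $\eta=n^{-1/2}+s$. As $n\to\infty$,
\[
n^{-\frac1{k-2}-o(1)}\sqrt\eta\ \le\ R_k(n,s,0)\ \lesssim\ (\ln n)^2\,n^{-\frac1k}\sqrt\eta .
\]
In particular, $(1/\eps)^{4-\frac{16}{k+2}-o(1)}\le n^*(k,\eps)\le(1/\eps)^{4-\frac{16}{k+4}+o(1)}$.
\end{theorem}

The saving over Theorem~\ref{thm:many} is a factor of about $n^{-1/k}$, which is of constant order precisely when $n=e^{O(k)}$. The hypothesis $k\ge12$ ensures that $n^{-1/2}\le n^{-6/k}$.

Let $d=k-1$, and identify $\Delta_k$ isometrically with a subset of the unit ball of $\R^d$. Value functions of normalized tasks extend to $O(1)$-Lipschitz convex functions on $\R^d$. Conversely, the supporting affine functions of a $1$-Lipschitz convex function define a task of span at most $\sqrt2$. So for calibrated predictors,
\begin{equation}\label{eq:lip}
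\Gap[\nu,\mu]\asymp\sup\big\{\E[U(P_\nu)]-\E[U(P_\mu)]:\ U\text{ convex and $1$-Lipschitz on }\R^d\big\}.
\end{equation}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:fixed}}

\xhdr{The selection rule}
Let $\gamma=n^{-2/k}$. A \emph{level} is a number $\omega=2^j\sqrt\gamma\le8$ with $j\in\{0,1,\dots\}$. There are $O(\ln n)$ levels. For a large constant $C_1$, set
\[
N_\omega=\Big\lceil\frac{C_1}{\omega\gamma^{(d-1)/2}}\Big\rceil,\qquad m_\omega=\Big\lceil\frac{\omega^2}\gamma\Big\rceil,\qquad\text{so that}\quad m_\omega N_\omega\lesssim\gamma^{-k/2}=n .
\]
A \emph{menu} $A$ at level $\omega$ is a list of $N_\omega$ pairs $(z,t)\in\R^d\times\R$ whose coordinates lie in $\gamma\Z\cap[-20,20]$. The set $\mathcal M_\omega$ of these menus has $\ln|\mathcal M_\omega|\lesssim N_\omega\ln n$. Each menu defines the value function of a logit agent,
\[
V_A(x)=\gamma\ln\sum_{(z,t)\in A}e^{(\ip zx-t)/\gamma}.
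\]
This function is convex and $O(1)$-Lipschitz. Its Hessian is $C_A(x)/\gamma$, where $C_A(x)$ is the covariance matrix of $z$ under weights proportional to the summands.

For a tuple $\mathbf A=(A_1,\dots,A_{m_\omega})$ of menus, let
\[
H_{\mathbf A}(x)=\omega^2I+\sum_jC_{A_j}(x),\qquad V_{\mathbf A}(x)=|x|^2+\frac1{m_\omega}\sum_jV_{A_j}(x).
\]
Fix $\Lambda=O(\ln n)$ such that $0\le\ln\det(H_{\mathbf A}(x)/\omega^2)\le\Lambda$ for all $\omega$, $\mathbf A$ and $x$. The rule is as follows.
\begin{enumerate}
\item For each candidate and each level, take the candidate's first $n'=\lfloor n/2\rfloor$ predictions $x_1,\dots,x_{n'}$. Draw a tuple $\mathbf A$ with probability proportional to
\begin{equation}\label{eq:gibbs}
\prod_{i=1}^{n'}\big(\det H_{\mathbf A}(x_i)\big)^{1/\Lambda}.
\end{equation}
\item Let $\widehat V$ be the sum of the resulting $O(\ln n)$ functions $V_{\mathbf A}$. Select the candidate whose remaining predictions have the larger average of $\widehat V$.
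\end{enumerate}

The analysis has three steps.
\begin{itemize}
\item In step 1 (Lemma~\ref{lem:menu}), we show that at each level, one menu captures the sensitivity of a given task.
\item In step 2 (Lemma~\ref{lem:learn}), we show that the random tuple has enough curvature to cover any fixed menu on a new prediction.
\item In step 3, we apply both lemmas to the increments of an approximate martingale coupling.
\end{itemize}

For a convex $V$ with a fixed measurable choice of subgradient $\nabla V$, write
\[
D_V(x,w)=V(x+w)-V(x)-\ip{\nabla V(x)}{w}\ \ge0 .
\]
Moving $x$ by at most $\gamma$ changes each logit weight by a bounded factor. So it changes $C_A(x)$ by a bounded factor in the semidefinite order. Together with $\omega^2\le m_\omega\gamma$, this gives
\begin{equation}\label{eq:curv}
w^\top H_{\mathbf A}(x)\,w\lesssim m_\omega\gamma\,D_{V_{\mathbf A}}(x,w)\qquad\text{for }|w|\le\gamma .
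\end{equation}

Now fix a convex $1$-Lipschitz $U$ with $U(0)=0$. Let $V(x)=U(x)+|x|^2/2$, and let $V^*$ be its convex conjugate. For $x\in\Delta_k$ define
\[
\psi_x(z)=V(x)+V^*(z)-\ip xz,\qquad Z_x=\{z:\psi_x(z)\le\gamma\},\qquad b(x,w)=\max_{z,z'\in Z_x}\ip{z-z'}{w}.
\]
Thus $Z_x$ is the convex set of slopes of actions that are $\gamma$-optimal at $x$. We use three properties.
\begin{enumerate}
\item[(Z1)] $Z_x$ contains the ball of radius $\sqrt\gamma$ around $\nabla V(x)$. Indeed, strong convexity of $V$ gives $\psi_x(z)\le|z-\nabla V(x)|^2/2$.
\item[(Z2)] $Z_x$ lies in the ball $\mathcal B$ of radius $4$ around $0$. Indeed, $\ip zw\le V(x+w)-V(x)+\gamma\le4$ for $z\in Z_x$ and $|w|=1$.
\item[(Z3)] If $x+w\in\Delta_k$ and $|w|\le\gamma/4$, then $D_U(x,w)\le b(x,w)$. Indeed, $V$ is $2$-Lipschitz on the unit ball, so $\psi_x(\nabla V(x+w))\le4|w|\le\gamma$, and $D_U\le D_V\le\ip{\nabla V(x+w)-\nabla V(x)}{w}$.
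\end{enumerate}
Say that $x$ \emph{has level} $\omega$ if $\omega\le\diam Z_x<2\omega$. By (Z1) and (Z2), every $x$ has a level.

\begin{lemma}\label{lem:menu}
Let $(X,w)\in\Delta_k\times\R^d$ be bounded and random, and let $\mathcal E$ be an event, determined by $(X,w)$, on which $X$ has level $\omega$. There are a menu $A\in\mathcal M_\omega$ and a vector $v=v(X,w)$, zero outside $\mathcal E$, such that
\[
|v|\le\omega,\qquad vv^\top\preceq C_A(X),\qquad\E[b(X,w)\one_{\mathcal E}]\lesssim\E|\ip vw| .
\]
\end{lemma}
\begin{proof}
Draw $N_\omega$ independent uniform slopes $z\in\mathcal B$. Let $A$ consist of the pairs $(z,V^*(z))$, rounded to the grid. This is a menu, because $0\le V^*\le13$ on $\mathcal B$. The logit weight of $z$ at $x$ is proportional to $e^{-\psi_x(z)/\gamma}$, up to bounded factors caused by rounding.

Fix $x$ of level $\omega$ and $w\ne0$. The set $Z_x$ contains the ball in (Z1) and a point at distance at least $\omega/2$ from its center. So $\vol(Z_x)\gtrsim\omega\gamma^{(d-1)/2}$, and the expected number $\lambda=N_\omega\vol(Z_x)/\vol(\mathcal B)$ of slopes in $Z_x$ is as large as we like when $C_1$ is large.

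Let $Z^+$ and $Z^-$ be the parts of $Z_x$ where $\ip\cdot w$ lies in the top and bottom third of its range. Each contains a translate of $\frac13Z_x$. By Chebyshev's inequality, each receives at least $3^{-d}\lambda/2$ slopes with probability at least $0.9$.

Since $\psi_x$ is convex and vanishes at $\nabla V(x)$, we have $\vol\{\psi_x\le t\gamma\}\le t^d\vol(Z_x)$ for $t\ge1$. So $\E\sum_ze^{-\psi_x(z)/\gamma}\lesssim\lambda$, and this sum is $O(\lambda)$ with probability at least $0.9$.

Thus, with probability at least $0.7$, the slopes drawn in $Z^+$ and in $Z^-$ have total logit weights $\pi_+,\pi_-\gtrsim1$. Let $v_0$ be the difference between the weighted means of these two groups, after rounding. Then $C_A(x)\succeq\pi_+\pi_-v_0v_0^\top$ and $|v_0|\le3\omega$. Also
\[
\ip{v_0}{w}\ge b(x,w)/3-O(\gamma|w|)\ge b(x,w)/4,
\]
because $b(x,w)\ge2\sqrt\gamma\,|w|$ by (Z1). Let $v$ be a small constant multiple of $v_0$ when this happens and $\mathcal E$ holds, and let $v=0$ otherwise. The last inequality of the lemma holds on average over $A$, and hence for some $A$.
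\end{proof}

\begin{lemma}\label{lem:learn}
Let $X,x_1,\dots,x_{n'}$ be independent with the same law, and draw $\mathbf A$ by \eqref{eq:gibbs}. Fix $A\in\mathcal M_\omega$. Every random vector $v$ with $|v|\le\omega$ and $vv^\top\preceq C_A(X)$ satisfies
\[
m_\omega\,\E[v^\top H_{\mathbf A}(X)^{-1}v]\lesssim\ln^2n .
\]
\end{lemma}
\begin{proof}
Write $m=m_\omega$ and $H_j=\omega^2I+\sum_{l\le j}C_{A_l}$. Define the nonnegative increments
\[
\delta_j(x)=\ln\frac{\det H_j(x)}{\det H_{j-1}(x)},\qquad f(\mathbf A,x)=\ln\frac{\det(H_{m-1}(x)+C_A(x))}{\det H_{m-1}(x)} .
\]
Since $v^\top H_{m-1}(X)^{-1}v\le1$, we have
\[
f(\mathbf A,X)\ge\ln\big(1+v^\top H_{m-1}(X)^{-1}v\big)\ge\tfrac12v^\top H_{\mathbf A}(X)^{-1}v .
\]
So it suffices to bound $\E f(\mathbf A,X)$.

Condition on $x_1,\dots,x_{n'}$. The menus $A_1,\dots,A_m$ are exchangeable. For $C\succeq0$, the quantity $\ln\det(H+C)-\ln\det H=\ln\det(I+C^{1/2}H^{-1}C^{1/2})$ is nonincreasing in $H$. Hence $\E\delta_m(x)\le\E\delta_j(x)$ for every $j$ and $x$. Since $\sum_j\delta_j(x)\le\Lambda$, we get $\E\delta_m(x)\le\Lambda/m$.

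Given also $A_1,\dots,A_{m-1}$, the last menu has probability proportional to $\exp(\Lambda^{-1}\sum_i\delta_m(x_i))$. Under such a law, the mean of the exponent is at least its maximum minus $\ln|\mathcal M_\omega|$. Comparing with the choice $A_m=A$ gives
\[
\E\sum_if(\mathbf A,x_i)\le\E\sum_i\delta_m(x_i)+\Lambda\ln|\mathcal M_\omega|\le\frac{n'\Lambda}m+\Lambda\ln|\mathcal M_\omega| .
\]

Finally, replacing $x_1$ by $X$ in \eqref{eq:gibbs} changes the probability of each tuple by a factor of at most $e^2$. Since $f\ge0$,
\[
\E f(\mathbf A,X)\le e^2\,\E f(\mathbf A,x_1)\lesssim\frac{\ln n}m+\frac{N_\omega\ln^2n}n\lesssim\frac{\ln^2n}m.\qedhere
\]
\end{proof}

Step 3 uses the following duality.

\begin{fact}[\citealp{GRST}]\label{fact:dual}
For compactly supported laws $F,G$ on $\R^d$, the supremum of $\int U\,dF-\int U\,dG$ over convex $1$-Lipschitz $U$ equals the infimum of $\E\big|\E[X'\mid X]-X\big|$ over couplings of $X\sim F$ and $X'\sim G$.
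\end{fact}

\begin{proof}[Proof of the upper bound]
By \eqref{eq:lip} and Fact~\ref{fact:dual}, there is a pair $(X,w)$, independent of the data, such that $X$ has the law of $P_\mu$, $X+w$ has the law of $P_\nu$, and $\E\big|\E[w\mid X]\big|\lesssim\eta$. So every convex $V'$ whose subgradients on $\Delta_k$ are bounded by $\ell$ satisfies
\begin{equation}\label{eq:breg}
\big|\E[V'(P_\nu)]-\E[V'(P_\mu)]-\E[D_{V'}(X,w)]\big|\lesssim\ell\eta .
\end{equation}
Let $U$ attain at least half of the supremum in \eqref{eq:lip}. Then $\Gap[\nu,\mu]\lesssim\eta+\E[D_U(X,w)]$.

Condition on the first stage of the rule, and write $\E'$ for expectation over $(X,w)$. Let $\mathcal D=\E'[D_{\widehat V}(X,w)]$. If $|w|>\gamma/4$, then $D_U\le2|w|\le8|w|^2/\gamma\le8D_{\widehat V}/\gamma$. So these increments contribute at most $8\mathcal D/\gamma$ to $\E[D_U]$.

For the other increments, let $\mathcal E_\omega$ be the event that $|w|\le\gamma/4$ and $X$ has level $\omega$. Take $v_\omega$ from Lemma~\ref{lem:menu}; neither it nor its menu depends on the data. Let $\mathbf A_\omega$ be the tuple drawn for $\mu$ at level $\omega$. By (Z3), Lemma~\ref{lem:menu}, the Cauchy--Schwarz inequality and \eqref{eq:curv},
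\[
\E'[D_U\one_{\mathcal E_\omega}]\lesssim\E'|\ip{v_\omega}{w}|\lesssim Q_\omega\sqrt{\gamma\,\E'[D_{V_{\mathbf A_\omega}}]},\qquad Q_\omega^2=m_\omega\,\E'[v_\omega^\top H_{\mathbf A_\omega}(X)^{-1}v_\omega].
\]
Let $Q^2=\sum_\omega Q_\omega^2$. Lemma~\ref{lem:learn} gives $\E[Q^2]\lesssim\ln^3n$. Summing over levels,
\begin{equation}\label{eq:main}
\Gap[\nu,\mu]\lesssim\eta+\mathcal D/\gamma+Q\sqrt{\gamma\mathcal D}.
\end{equation}

Let $W$ be the error of the second-stage estimate of $\E[\widehat V(P_\nu)]-\E[\widehat V(P_\mu)]$. The function $\widehat V$ is $O(\ln n)$-Lipschitz on $\Delta_k$, so $\E|W|\lesssim n^{-1/2}\ln n$. If the rule selects $\nu$, its regret is at most $s$. If it selects $\mu$, then \eqref{eq:breg} gives $\mathcal D\lesssim\eta\ln n+|W|$. By \eqref{eq:main} and the Cauchy--Schwarz inequality, the expected regret is
\[
O\big((\eta/\gamma)\ln n+\sqrt{\gamma\eta}\,\ln^2n\big).
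\]
Since $\eta\le2\gamma^3$, the second term dominates.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:fixed}}

We place the predictions of $\mu$ on a random surface, and let $\nu$ split them to either side of it. The surface consists of only slightly more than $n$ independent patches, so many patches are sampled several times. The proof has two steps.
\begin{itemize}
\item In step 1 (Lemma~\ref{lem:local}), we build a patch for which any $K$ samples carry no information about the order.
\item In step 2, we tile the patches and restore comparability at a statistically negligible cost.
\end{itemize}
Let $D=k-2$ and $\mathcal Q=[\frac14,\frac34]^D$. Fix an integer $K\ge1$. Implied constants may now also depend on $K$.

\begin{lemma}\label{lem:local}
For every $t\in(0,\frac12]$ there is a random pair $(F,G)$ of laws on $[0,1]^D\times[-1,1]$ with the following properties.
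\begin{enumerate}
\item[(a)] $F$ and $G$ have the same marginal on $[0,1]^D$.
\item[(b)] With probability $1-O(t^2)$ the pair is \emph{regular}. This means that for some function $Z$ supported in $[\frac18,\frac78]^D$ with $\|Z\|_{C^2}=O(1)$, $F$ is the law of $(\xi,\theta Z(\xi))$ and $G$ is the law of $(\xi,\theta(Z(\xi)+t\sigma))$. Here $\xi\in\mathcal Q$, $\theta\in\{0,1\}$ and $\sigma\in\{\pm1\}$ are independent and uniform.
\item[(c)] $\E[F^{\otimes i}\otimes G^{\otimes j}]=\E[G^{\otimes i}\otimes F^{\otimes j}]$ whenever $i+j\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A random surface.} Let $\varphi:\R^D\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]^D$, and zero outside $(-1,1)^D$. Let the coefficients $g_{j,\alpha}$ be independent with a fixed smooth density $q$ supported in $[-1,1]$. Put
\[
Z(\xi)=2^{-D}\sum_{j\ge3}8^{-j}\sum_{\alpha\in\Z^D\cap2^j\mathcal Q}g_{j,\alpha}\,\varphi(2^j\xi-\alpha).
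\]
Then $|Z|\le\frac12$, and $Z$ is as in (b). Let $\Pi_\infty$ be the law of the corresponding regular pair.

\emph{Empirical versions.} Given $Z$, draw $\xi$ and $\sigma$ as in (b). An \emph{atom} is one of the following two pairs of point masses, chosen by a fair coin:
\[
\big(\delta_{(\xi,Z(\xi))},\ \delta_{(\xi,0)}\big)\qquad\text{or}\qquad\big(\delta_{(\xi,0)},\ \delta_{(\xi,Z(\xi)+t\sigma)}\big).
\]
An atom satisfies (a), and its mean given $Z$ is the regular pair. Let $\Pi_m$ be the law of the average of $m$ atoms that are independent given $Z$. A star will denote the image of a measure under the swap $(F,G)\mapsto(G,F)$. We claim that
\begin{equation}\label{eq:swap}
\TV(\Pi_m,\Pi_m^*)\lesssim t^2\qquad\text{for }m\le K .
\end{equation}
The same construction with $t=0$ is invariant under the swap, so it suffices to compare with it. Condition on the coins and on the positions $\xi_1,\dots,\xi_m$. Let $\rho_i$ be the $\ell_\infty$ distance from $\xi_i$ to the nearest other position, with $\rho_1=1$ if $m=1$. Take the least $j\ge3$ with $2^{-j}\le\rho_i/2$. Some bump at scale $j$ equals $1$ at $\xi_i$ and vanishes at all other positions. Choose one such bump for each $i$, and condition on all other coefficients.

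The heights $Z(\xi_i)$ are now independent. The density of the $i$-th is a translate of $q$ dilated by a factor $a_i\gtrsim\rho_i^3$. By Taylor's theorem, adding $t\sigma$ changes its law by at most $\|q''\|_1(t/a_i)^2$ in $\TV$. Finally $\E[\rho_i^{-6}]=O(1)$, because $D>6$. This proves \eqref{eq:swap}.

\emph{Extrapolation.} Let $i+j\le K$. Expand $\E_{\Pi_m}[F^{\otimes i}\otimes G^{\otimes j}]$ according to which factors use the same atom. A pattern with $l$ distinct atoms has coefficient $m(m-1)\cdots(m-l+1)/m^{i+j}$. So this moment is a polynomial in $1/m$ of degree less than $K$, and its constant term is the corresponding moment of $\Pi_\infty$. By Lagrange interpolation, there are numbers $c_1,\dots,c_K$, depending only on $K$, such that $\sum_mc_m\Pi_m$ and $\Pi_\infty$ have the same moments up to order $K$.

Let $\Sigma=\sum_mc_m(\Pi_m-\Pi_m^*)$, with Jordan decomposition $\Sigma_+-\Sigma_-$. Since $\Sigma^*=-\Sigma$, we have $\Sigma_-^*=\Sigma_+$. By \eqref{eq:swap}, $\Sigma_-$ has mass $O(t^2)$, and it is supported on pairs that satisfy (a). Let $\Pi$ be the probability measure proportional to $\Pi_\infty+\Sigma_-$. It satisfies (a) and (b). Moreover, $\Pi-\Pi^*$ is proportional to $\Pi_\infty-\Pi_\infty^*-\Sigma$, whose moments vanish up to order $K$. This is (c).
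\end{proof}

\begin{proof}[Proof of the lower bound]
Partition $[0,1]^D$ into $B=r^{-D}$ cubes of side $r$, with $B\asymp n^{1+1/K}$ and $B(2n/B)^{K+1}\le0.01$. Let $t=c\sqrt\eta/r$ for a small constant $c$. Since $\eta\le2n^{-6/k}$, we have $t\to0$.

\xhdr{The instance}
Above each cube place an independent pair from Lemma~\ref{lem:local}, scaled by $r$ in the first $D$ coordinates and by $r^2$ in the last. From now on, $F$ and $G$ denote the uniform mixtures of these pieces. By Markov's inequality, with probability at least $0.99$ the fraction of irregular cubes is $O(t^2)$. Call the instance \emph{valid} in that case.

Fix an injective affine map $\iota$ such that both $\iota$ and its reflection $2u-\iota$ send $[0,1]^D\times[-1,1]$ into the interior of $\Delta_k$. Let $\tilde F$ be the even mixture of the images of $F$ under these two maps, and define $\tilde G$ likewise. Let $\mathsf V$ be uniform on the vertices of $\Delta_k$, and let $a=n^{-1/2}/100$. The prediction laws are
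\[
P_\mu\sim\tfrac13\tilde F+(\tfrac13+a)\delta_u+(\tfrac13-a)\mathsf V,\qquad
P_\nu\sim\tfrac13\tilde G+(\tfrac13-a)\delta_u+(\tfrac13+a)\mathsf V .
\]
Every component has mean $u$, so these laws define calibrated predictors of a uniform outcome. We make the two predictions independent given $Y$.

\xhdr{Valid instances are $s$-comparable}
Above a regular cube, $G$ is a mean-preserving spread of $F$. Above any cube, (a) lets us couple them within distance $2r^2$. So every convex $U$ that is $\ell$-Lipschitz on the images of the two maps satisfies
\begin{equation}\label{eq:reverse}
\int U\,d(\tilde G-\tilde F)\ge-O(\ell t^2r^2)=-O(\ell c^2\eta).
\end{equation}
The other two components contribute $2aJ$ to $\E[U(P_\nu)]-\E[U(P_\mu)]$, where $J=\int U\,d\mathsf V-U(u)\ge0$.

If $s\ge n^{-1/2}$, then $\eta\le2s$, and \eqref{eq:reverse} gives $\Gap[\mu,\nu]\le s$ for small $c$. If $s<n^{-1/2}$, subtract from $U$ a supporting affine function at $u$. This changes no payoff difference, and it leaves $0\le U\le kJ$ on $\Delta_k$. By convexity we may then take $\ell=O(J)$. Since $\eta\le200a$, the term $2aJ$ outweighs \eqref{eq:reverse} for small $c$, and $\Gap[\mu,\nu]=0$.

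\xhdr{Selecting $\mu$ is costly}
Let $Z$ be the function on $[0,1]^D$ that equals the rescaled surface on each regular cube and $0$ on the others. The scaling keeps $\|Z\|_{C^2}=O(1)$. So for a large constant $C$, the function
\[
U(\xi,y)=|y-Z(\xi)|+C|\xi|^2
\]
is a maximum of two convex $O(1)$-Lipschitz functions. Transport it by $\iota$ and extend it to an $O(1)$-Lipschitz convex function on $\R^d$. Passing from $F$ to $G$ raises its mean by $tr^2/2$ above a regular cube, and lowers it by at most $2r^2$ above any other. The reflected copy loses $O(t^2r^2)$, as in \eqref{eq:reverse}. Hence every valid instance has
\begin{equation}\label{eq:forward}
\Gap[\nu,\mu]\gtrsim tr^2=c\,r\sqrt\eta .
\end{equation}

\xhdr{The order cannot be detected}
One draw can be simulated as follows. Draw a uniform $Y$, and let each candidate independently pick one of its three components. The second component reports $u$, and the third reports the vertex $Y$. The first draws $x$ from $F$ or $G$, respectively. It reports $\iota(x)$ with probability $k\,\iota(x)_Y/2$, and $2u-\iota(x)$ otherwise.

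Under the two orders, the $2n$ component choices have $\Hel\le8na^2$, hence $\TV\le0.04$. Given these choices, the cubes of the sampled points are independent and uniform. With probability at least $0.99$, no cube receives more than $K$ points. In that case, by (c) and the independence of the cubes, the points have the same law under both orders, after averaging over the instance. So the two orders are within $0.05$ in $\TV$.

Under a uniformly random order, every selection rule therefore selects $\mu$ on a valid instance with probability at least $0.46$. By \eqref{eq:forward},
\[
R_k(n,s,0)\gtrsim n^{-(1+1/K)/(k-2)}\sqrt\eta .
\]
Since $K$ was arbitrary, this completes the proof of Theorem~\ref{thm:fixed}.
\end{proof}

The same construction gives the estimation bound stated in the introduction. Take $t$ to be a small constant. By \eqref{eq:reverse} and \eqref{eq:forward}, the two directed gaps are $O(t^2r^2)$ and $\Omega(tr^2)$, and the order remains undetectable. So estimating the gap to accuracy $\eps$ takes at least $\eps^{-(k-2)/2+o(1)}$ samples.

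\appendix
\section{Missing Proof in Section~\ref{sec:fixed}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Use two outcomes only, and identify a prediction with the probability of the first. By properness, $S(p)_1$ is nondecreasing and $S(p)_2$ is nonincreasing in $p$. Let $g(p)=S(p)_1-S(p)_2$ and $\theta=g(\frac34)-g(\frac14)$. Let $\delta=1/(4\lceil Cn^{1/4}\rceil)$ for a large constant $C$. By the pigeonhole principle, some interval $[p-\delta,p+\delta]\subseteq[\frac14,\frac34]$ has $g(p+\delta)-g(p-\delta)\le4\delta\theta$.

The instance is an even mixture of two parts.
\begin{itemize}
\item In the first, $\mu$ reports $p$, $\nu$ reports $p\pm\delta$ with equal probability, and $Y$ is drawn from the report of $\nu$.
\item In the second, $Y$ is uniform. Each candidate independently assigns probability $\frac34$ to the true outcome with probability $\frac34$, and assigns it $\frac14$ otherwise.
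\end{itemize}
Both candidates are calibrated, and $\Gap[\mu,\nu]=0$. The value function $|x-p|$ shows that $\Gap[\nu,\mu]\ge\delta/2$.

The score difference $S(P_\nu)_Y-S(P_\mu)_Y$ is at most $\theta$ in absolute value. In the first part, its mean is at most $\delta\,(g(p+\delta)-g(p-\delta))\le4\delta^2\theta$. In the second part it is symmetric, and its absolute value is at least $\theta/2$ with probability at least $3/16$. So its variance is $\Omega(\theta^2)$.

If $\theta>0$, the Berry--Esseen theorem shows that for large $C$ and $n$, the sample average is negative with probability at least $1/4$. If $\theta=0$, the scores always tie, and the rule selects $\mu$ under one of the two orders. In both cases the expected regret is at least $\delta/8$.
\end{proof}

\end{document}
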